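# ON THE RATE OF THE INEXACT PROXIMAL POINT ALGORITHM ON HADAMARD MANIFOLDS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the proximal point algorithm for a convex function with a minimizer on a Hadamard manifold, with steps $\lambda_n$ whose partial sums $\sigma_n$ diverge. Ahmadi and Khatibzadeh proved convergence under summable errors, and the rate $o(1/\sigma_n)$ for the objective gap when there are no errors. We find how far the latter hypothesis can be relaxed when $\lambda_n/\lambda_{n+1}$ is bounded. For arbitrary tolerances, we determine the worst gap of the last iterate up to a factor depending only on this bound, the dimension and a scaled local curvature bound. We deduce a necessary and sufficient condition on summable tolerances for the rate to hold for all real-valued convex functions with a minimizer. The condition is the same on every finite dimensional Hadamard manifold, and an example shows that it is not sufficient in Hilbert space.

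2020 *Mathematics Subject Classification*: 90C25, 47H05, 65K10.

*Key words and phrases*: Proximal point algorithm, Error tolerance, Last iterate, Lower bound, Hadamard manifold.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $f:H\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous. All objective functions in this paper have these three properties and attain their minimum, denoted by $f_*$. Given steps $\lambda_n>0$, the proximal point algorithm of Martinet [13] and Rockafellar [14] is
$$y_n=(I+\lambda_n\partial f)^{-1}(y_{n-1}-e_n),\qquad n=1,2,\dots,$$
where $e_n$ is an error. Put $\sigma_n=\lambda_1+\dots+\lambda_n$. Brézis and Lions [5] obtained weak convergence to a minimizer when $\sigma_n\to\infty$ and $\sum\|e_n\|<\infty$. For exact steps, Güler [8] proved that $f(y_n)-f_*=o(1/\sigma_n)$ when the convergence is strong; see also Khatibzadeh [9]. Taylor, Hendrickx and Glineur [17] showed that the worst gap after $n$ exact steps is $R^2/(4\sigma_n)$, where $R$ bounds the initial distance to a minimizer.

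For inexact steps, Barré, Taylor and Bach [3] compute worst cases by semidefinite programming. Liu and Hu [10] bound the last gap of Douglas–Rachford splitting with errors, with coefficients that are sharp for a single error. These analyses are dimension-free, so they cannot detect an improvement in fixed dimension. Such an improvement was found for a different algorithm by Beretta, Cesari, Colomboni and Paudice [4], whose work is the closest to ours in spirit. They showed that the logarithmic loss of the last iterate of the subgradient method disappears in every fixed dimension.

We now recall some geometry from [2, 16]. Throughout, $M$ is a Hadamard manifold of finite dimension $m\geqslant1$, with distance $d$. Convexity is geodesic convexity, and $u\in\partial f(x)$ means that $f(z)\geqslant f(x)+\langle u,\exp_x^{-1}z\rangle$ for all $z\in M$.

**Proposition 1.1.**

(i) *Each map $\exp_x^{-1}:M\to T_xM$ is nonexpansive.*

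(ii) *For any two geodesics, $t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex. At $x\ne z$, the gradient of $d(\cdot,z)$ is $-\exp_x^{-1}z/d(x,z)$.*

(iii) *Suppose that the sectional curvature is at least $-\kappa^2$ on a ball containing $x,y,z$, and that $\kappa(d(x,y)+d(x,z))\leqslant2$. Then*
$$d^2(y,z)\leqslant d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle+3d^2(x,y).$$

Part (iii) follows from Taylor's formula along the segment from $x$ to $y$. Indeed, by Hessian comparison, the Hessian of $\frac12d^2(\cdot,z)$ at distance $r$ from $z$ is at most $\kappa r\coth\kappa r\leqslant1+\kappa r$.

Let $J_\lambda x'$ be the unique minimizer $x$ of $f+d^2(\cdot,x')/(2\lambda)$. It satisfies $\exp_x^{-1}x'\in\lambda\partial f(x)$. The next estimate comes from the proof of [1, Theorem 2.3].

**Proposition 1.2.** *If $\exp_y^{-1}y'\in\lambda\partial f(y)+e$, then $d(y,J_\lambda x')\leqslant d(y',x')+\|e\|$.*

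To see this when $y\neq J_\lambda x'$, consider the distance between the geodesics from $y$ to $y'$ and from $J_\lambda x'$ to $x'$. It is convex, and its initial derivative is at least $-\|e\|$ because $\partial f$ is monotone.

Ferreira and Oliveira [7] introduced the exact algorithm on $M$. Ahmadi and Khatibzadeh [1] studied the inexact form
$$\exp_{y_i}^{-1}y_{i-1}=\lambda_iu_i+e_i,\qquad u_i\in\partial f(y_i),\qquad\|e_i\|\leqslant\varepsilon_i,\qquad i=1,2,\dots\tag{1}$$
We call the numbers $\varepsilon_i\geqslant0$ *tolerances*, and we call a sequence satisfying (1) *admissible*. By [1, Theorem 3.2], if $\sigma_n\to\infty$ and $\sum\varepsilon_n<\infty$, then every admissible sequence converges to a minimizer. If moreover $e_n\equiv0$, then $f(y_n)-f_*=o(1/\sigma_n)$. More recently, Louzeiro, Serra and Vieira [11] obtained rates on $M$ for the best iterate under relative errors.

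Our aim is to identify exactly which tolerances may replace the hypothesis $e_n\equiv0$. The answer involves the following quantity.

**Definition 1.3.** For integers $a\leqslant j\leqslant n$ put
$$E_j=\varepsilon_j+\dots+\varepsilon_n,\qquad T_j=\lambda_j+\dots+\lambda_n,\qquad q_j=E_j/T_j,$$
with $E_{n+1}=T_{n+1}=0$. For $0<L\leqslant\infty$ let
$$V^L[a,n]=\max_{a\leqslant k\leqslant n}\ \sum_{i=a}^k\varepsilon_i\min\{L,q_i,q_{i+1},\dots,q_k\}.\tag{2}$$

Here $q_j$ is the largest average speed of descent that the remaining errors can offset. Because of the minimum in (2), errors separated by a sufficiently quiet period do not add up.

In Section 2 we show that $V^L[1,n]$ is the order of the worst gap for sequences that start at a minimizer and have $\|u_i\|\leqslant L$. An initial distance $R$ is accounted for by adding it to $\varepsilon_1$. The lower bound holds on every $M$ for all steps. The upper bound requires $\lambda_i\leqslant\Lambda\lambda_{i+1}$, which covers nondecreasing steps and all powers $\lambda_i=i^{-\beta}$. Its constant depends on $\Lambda$, on $m$ and on a scaled curvature bound.

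In Section 3, under the same condition on the steps, we characterize the summable tolerances that preserve the rate $o(1/\sigma_n)$ for real-valued $f$. Extended-valued $f$ are covered when $\varepsilon_n=O(\lambda_n)$. In Section 4 we construct tolerances for unit steps that preserve the rate on every $M$ but not in $\ell^2$. We also show that none of the three dependences of the constant can be removed.

The upper bound uses the classical Pasch–Hausdorff envelope [15] and the comparison with restarted exact sequences from [1, 5]. Its main step counts directions, in the spirit of Besicovitch's covering theorem and of the length estimates for descent curves in [12]. The count itself is the degree two case of the method of [6].

## 2. WORST-CASE RESULTS IN FIXED DIMENSION

We begin with three properties of (2).

**Lemma 2.1.** *Write $V^L=V^L[a,n]$.*

(i) *$E_j\min\{L,q_j\}\leqslant4V^L$ for $a\leqslant j\leqslant n$.*

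(ii) *$V^L\leqslant V^{L'}\leqslant(L'/L)V^L$ for $L\leqslant L'<\infty$.*

(iii) *Replacing $\varepsilon_a$ by $R+\varepsilon_a$, where $R\geqslant0$, increases $V^L$ by at most $(R+E_a)^2/T_a$.*

*Proof.* For (i), assume $E_j>0$ and let $k$ be the last index with $E_k\geqslant E_j/2$. Then $q_i\geqslant q_j/2$ for $j\leqslant i\leqslant k$, and $\varepsilon_j+\dots+\varepsilon_k>E_j/2$. Part (ii) holds term by term. In (iii), only the term $i=a$ of (2) changes. ∎

We write $V_R^L$ for $V^L[1,n]$ computed with $R+\varepsilon_1$ in place of $\varepsilon_1$.

Our lower bounds use radial functions. Call $\varphi:\mathbb R\to[0,\infty[$ a *profile* if it is convex, Lipschitz and zero on $]-\infty,0]$. Given $t_0\geqslant0$, the recursion
$$t_i+\lambda_iv_i=t_{i-1}+\varepsilon_i,\qquad v_i\in\partial\varphi(t_i),\tag{3}$$
determines numbers $t_i\geqslant0$ and $v_i\geqslant0$. Each $t_i$ is a nondecreasing, nonexpansive function of $t_{i-1}+\varepsilon_i$.

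Let $\gamma$ be a unit speed ray from $p\in M$, and put $f=\varphi(d(\cdot,p))$. This function is convex and $f_*=f(p)=0$. Since $\dot\gamma(t)$ is a subgradient of $d(\cdot,p)$ at $\gamma(t)$, the sequence $y_i=\gamma(t_i)$ is admissible, with $u_i=v_i\dot\gamma(t_i)$ and $e_i=-\varepsilon_i\dot\gamma(t_i)$.

**Lemma 2.2.** *Suppose that $V^L[a,n]>0$. There is a profile $\varphi$, vanishing near $0$ and with Lipschitz constant at most $L$, such that the solution of (3) started at $t_{a-1}=0$ satisfies $\varphi(t_n)\geqslant V^L[a,n]/100$.*

*Proof.* We may take $a=1$. Let $k$ attain the maximum in (2). Put $g_0=0$ and $g_i=\min\{L,q_i,\dots,q_k\}$, so that $g_0\leqslant g_1\leqslant\dots\leqslant g_k$. In the coordinate $x=t-2E_1/5$, let $\varphi$ vanish for $x\leqslant-E_1/10$ and have slope

- $g_i/10$ on $[-E_i/10,-E_{i+1}/10]$, for $1\leqslant i<k$;
- $g_k/10$ on $[-E_k/10,\infty[$.

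Its value at $x=0$ is $(\sum_{i<k}\varepsilon_ig_i+E_kg_k)/100\geqslant V^L[1,n]/100$. It therefore suffices to prove $x_n\geqslant0$, where $x_i=t_i-2E_1/5$.

We show by induction that
$$x_{j-1}\geqslant-2E_j/5,\qquad1\leqslant j\leqslant k.\tag{4}$$
This is an equality for $j=1$. For $j>1$, let $h\leqslant j$ be the first index with $E_h\leqslant2E_j$, and put $\ell=-E_h/10$. At points $x<\ell$, every subgradient is at most $g_{h-1}/10$.

If one of $x_{h-1},\dots,x_{j-1}$ is at least $\ell$, sum (3) from the last such point. As $g_{h-1}\leqslant q_h$, we get
$$x_{j-1}\geqslant\ell-T_hq_h/10=-E_h/5\geqslant-2E_j/5.$$
Suppose instead that all these points are below $\ell$. If $h=1$, then $x_{j-1}=x_0+E_1-E_j\geqslant-2E_j/5$. If $h\geqslant2$, then $g_{h-1}\leqslant q_{h-1}$, and the induction hypothesis gives
$$x_{j-1}\geqslant x_{h-2}+(E_{h-1}-E_j)-E_{h-1}/10\geqslant E_{h-1}/2-E_j>0.$$
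This proves (4). Finally, all subgradients of $\varphi$ are at most $q_k/10$, so $x_n\geqslant x_{k-1}+E_k-E_k/10\geqslant0$. ∎

**Theorem 2.3.** *Let $p\in M$, $R\geqslant0$ and $0<L\leqslant\infty$, and let the steps and tolerances be arbitrary. There are a Lipschitz convex function $f$ minimized at $p$ and an admissible sequence with $d(y_0,p)\leqslant R$ and $\|u_i\|\leqslant L$ such that*
$$f(y_n)-f_*\geqslant V_R^L/100.$$

*Proof.* If $V_R^L=0$, take $f=0$ and $y_i=p$. Otherwise apply Lemma 2.2 with $R+\varepsilon_1$ in place of $\varepsilon_1$. The same $t_1,\dots,t_n$ arise from $t_0=R$ and the original tolerances. ∎

We turn to the upper bound. For $z$ in the domain of $f$, $y\in M$ and $s\geqslant0$, define
$$\alpha(z)=\sup_{x\ne z}\frac{(f(z)-f(x))_+}{d(z,x)},\qquad F_s(y)=\inf_{x\in M}\{f(x)+s\,d(y,x)\}.$$
The envelope $F_s$ is finite, $s$-Lipschitz and, by Proposition 1.1(ii), convex. Moreover, $F_s(z)=f(z)$ if and only if $\alpha(z)\leqslant s$. For an admissible sequence we put $\alpha_i=\alpha(y_i)$. Then $\alpha_i\leqslant\|u_i\|$ for $i\geqslant1$. The next two lemmas are preparatory and do not involve the dimension.

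**Lemma 2.4.** *If $i\geqslant1$ and $0\leqslant s\leqslant\alpha_i$, then $F_s(y_i)\leqslant F_s(y_{i-1})+\varepsilon_is-\lambda_is^2$.*

*Proof.* The case $s=0$ is trivial. The function $s\mapsto F_s(y)$ is concave, hence continuous for $s>0$, so we may assume $0<s<\alpha_i$. The infimum defining $F_s(y_i)$ is then attained at some $z\ne y_i$. Let $w$ be the gradient of $d(\cdot,z)$ at $y_i$. The subgradient inequality gives
$$\langle u_i,w\rangle\geqslant\frac{f(y_i)-f(z)}{d(y_i,z)}\geqslant s.\tag{5}$$
The convex function $F_s$ lies below $f(z)+s\,d(\cdot,z)$ and touches it at $y_i$, where the latter is differentiable. Hence $sw\in\partial F_s(y_i)$, and
$$F_s(y_{i-1})-F_s(y_i)\geqslant s\langle w,\lambda_iu_i+e_i\rangle\geqslant\lambda_is^2-\varepsilon_is.\qquad∎$$

**Lemma 2.5.** *Let $y_0,\dots,y_n$ be admissible, with $y_0$ a minimizer, and put $s_i=\min\{\alpha_i,\dots,\alpha_n\}$. Then $s_1\leqslant\dots\leqslant s_n$ and*
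$$f(y_n)-f_*\leqslant\sum_{i=1}^n(\varepsilon_is_i-\lambda_is_i^2).\tag{6}$$
*If $0\leqslant h\leqslant k<l\leqslant n$ and $S=\lambda_{k+1}+\dots+\lambda_l$, then*
$$S\min_{k<i\leqslant l}\alpha_i-E_{k+1}\leqslant d(y_k,y_l)\leqslant S\alpha_h+2E_{h+1},\tag{7}$$
$$d(y_l,y_h)\leqslant d(y_k,y_h)+S\alpha_h+E_{k+1}.\tag{8}$$

*Proof.* For $i\geqslant2$, either $s_{i-1}=s_i$ or $s_{i-1}=\alpha_{i-1}<s_i$. In both cases $F_{s_i}(y_{i-1})=F_{s_{i-1}}(y_{i-1})$. The inequalities of Lemma 2.4 with $s=s_i$ therefore telescope. Since $F_{s_n}(y_n)=f(y_n)$ and $F_{s_1}(y_0)=f_*$, we obtain (6).

Put $s=\min_{k<i\leqslant l}\alpha_i$. Lemma 2.4 gives
$$Ss^2-E_{k+1}s\leqslant F_s(y_k)-F_s(y_l)\leqslant s\,d(y_k,y_l).$$
This proves the left inequality of (7), which is trivial if $s=0$.

For the right inequality, let $x_h=y_h$ and $x_i=J_{\lambda_i}x_{i-1}$ for $i>h$. Write $\exp_{x_i}^{-1}x_{i-1}=\lambda_iv_i$. Then
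$$\lambda_i\|v_i\|^2\leqslant f(x_{i-1})-f(x_i)\leqslant\alpha(x_{i-1})\lambda_i\|v_i\|,$$
so $\alpha(x_i)\leqslant\|v_i\|\leqslant\alpha(x_{i-1})$. Hence $d(x_k,x_l)\leqslant S\alpha_h$. Proposition 1.2 gives $d(x_i,y_i)\leqslant E_{h+1}$, and (7) follows.

If $y_i\ne y_h$, let $w$ be the gradient of $d(\cdot,y_h)$ at $y_i$. The first inequality of (5), with $z=y_h$, gives $\langle u_i,w\rangle\geqslant-\alpha_h$. By convexity of the distance,
$$d(y_i,y_h)\leqslant d(y_{i-1},y_h)+\lambda_i\alpha_h+\varepsilon_i.$$
This also holds if $y_i=y_h$, and summation gives (8). ∎

The following theorem shows that the radial examples are extremal up to a constant, however many steps are taken.

**Theorem 2.6.** *Let $p$ minimize $f$, and let $y_0,\dots,y_n$ be admissible with $d(y_0,p)\leqslant R$ and $\|u_i\|\leqslant L$, where $0<L\leqslant\infty$. Suppose that $\lambda_i\leqslant\Lambda\lambda_{i+1}$ for $i<n$. Suppose also that the sectional curvature is at least $-\kappa^2$ on the closed ball with center $p$ and radius $\rho=R+\varepsilon_1+\dots+\varepsilon_n$. Then*
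$$f(y_n)-f_*\leqslant C(1+\Lambda)^3\,m\,\bigl(m+\log(1+\kappa\rho)\bigr)\,V_R^L,$$
*where $C$ is an absolute constant.*

*Proof.* By Proposition 1.1(i), we may replace $y_0$ by $p$ and $\varepsilon_1$ by $R+\varepsilon_1$. Then $\alpha_0=0$, and (8) shows that $d(y_i,p)\leqslant\rho$ for all $i$. Put $U=V^L[1,n]$ and $B=2(1+\Lambda)$. If $U=0$, all tolerances vanish by Lemma 2.1(i), and (6) gives the result. So assume $U>0$.

Let $n_0<n$ be the number of indices $j$ with
$$T_j\geqslant T_*:=\max\{2B\lambda_n,\ 4U/L^2\}.$$
By Lemma 2.1(i), $E_j^2\leqslant4UT_j$ if $q_j\leqslant L$, and $E_j\leqslant4U/L$ otherwise. In both cases,
$$E_j\leqslant2\sqrt{UT_j}\qquad\text{for }j\leqslant n_0.\tag{9}$$
For $j=n_0+1$ we have $T_j<T_*$, and the same two cases give
$$\sum_{i>n_0}(\varepsilon_is_i-\lambda_is_i^2)\leqslant E_js_n-\lambda_ns_n^2\leqslant2BU.\tag{10}$$
Indeed, if $q_j>L$ or $T_*=4U/L^2$, the middle term is at most $LE_j\leqslant4U$. Otherwise it is at most $E_j^2/(4\lambda_n)\leqslant2BU$. It remains to bound $\sum_{i\leqslant n_0}\varepsilon_is_i$.

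*Step 1. For every $j\leqslant n_0$ there is an index $h$ with*
$$j<h<n,\qquad T_{h+1}\geqslant T_j/B^2,\qquad\alpha_h\leqslant G_j:=62B\sqrt{U/T_j}.\tag{11}$$

Put $j_0=1$. As long as $j_r\leqslant n$, let $j_{r+1}$ be the first index with $T_{j_{r+1}}\leqslant T_{j_r}/2$. Write $\tau_r=T_{j_r}$, $I_r=\{j_r,\dots,j_{r+1}-1\}$ and $\beta_r=\min_{i\in I_r}\alpha_i$. The steps in $I_r$ add up to at least $\tau_r/2$.

If $\tau_r\geqslant2\lambda_n$, then $j_{r+1}\leqslant n$. In that case $\tau_{r+1}\geqslant\tau_r/B$, because $T_i\leqslant(1+\Lambda)T_{i+1}$ for $i<n$.

Now let $j\leqslant n_0$ lie in $I_r$. Since $\tau_r\geqslant T_j\geqslant2B\lambda_n$, we obtain $j_{r+2}\leqslant n$ and $\tau_{r+2}\geqslant T_j/B^2$. For $0\leqslant v\leqslant r$, apply both sides of (7) with $\{k+1,\dots,l\}=I_{v+1}$ and with $h\in I_v$ attaining $\beta_v$. This gives
$$\beta_{v+1}\leqslant\beta_v+\frac{3E_{j_v}}{\tau_{v+1}/2}\leqslant\beta_v+6Bq_{j_v}.$$
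The same argument for $I_0$, with $h=0$, gives $\beta_0\leqslant6q_1$. By (9) and $\tau_v\geqslant2^{r-v}\tau_r$,
$$\beta_{r+1}\leqslant9B\sum_{v=0}^rq_{j_v}\leqslant\frac{18B}{1-2^{-1/2}}\sqrt{U/\tau_r}\leqslant G_j.$$
Any $h\in I_{r+1}$ attaining $\beta_{r+1}$ satisfies (11).

*Step 2. Counting the periods of fast descent.* Put $\delta=1/(13m)$ and $K=2B^2/\delta$. Call an index $j\leqslant n_0$ *fast* if $s_j>Kq_j$. Let $b_1$ be the first fast index, and let $b_{\nu+1}$ be the first fast index $j$ with $s_j>KG_{b_\nu}$. Continuing as long as possible, we obtain $b_1,\dots,b_P$, where $P=0$ if no index is fast. We claim that
$$P\leqslant4m+2+\log_2(1+\kappa\rho).\tag{12}$$

Choose $h_\nu$ by (11) for $j=b_\nu$. Since $s_{h_\nu}\leqslant\alpha_{h_\nu}\leqslant G_{b_\nu}$, we have $b_\nu<h_\nu<b_{\nu+1}$. Put $z_\nu=y_{h_\nu}$ and $D_\nu=d(z_\nu,y_n)$. For $j=b_\nu$, the left inequality of (7) gives
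$$D_\nu\geqslant\frac{s_jT_j}{B^2}-E_j\geqslant\frac{s_jT_j}{2B^2}>0.$$
Thus $s_jT_j/K\leqslant\delta D_\nu$. Since $j$ is fast, and $\alpha_{h_\mu}<s_j/K$ for $\mu<\nu$, it follows that
$$E_{b_\nu}\leqslant\delta D_\nu,\qquad\alpha_{h_\mu}T_{b_\nu}\leqslant\delta D_\nu\quad(\mu<\nu).$$
Apply the right inequality of (7), and then (8), with $(h,k,l)=(h_\mu,h_\nu,n)$. The former gives $D_\nu\leqslant\delta D_\nu+2\delta D_\mu$. Hence
$$D_\nu\leqslant3\delta D_\mu,\qquad d(z_\mu,z_\nu)\geqslant D_\mu-2\delta D_\nu\geqslant0\qquad(\mu<\nu).\tag{13}$$

Since $D_1\leqslant2\rho$ and $D_{\nu+1}\leqslant D_\nu/2$, at most $2+\log_2(1+\kappa\rho)$ indices satisfy $\kappa D_\nu>1$. Let $Q$ be the number of the remaining indices, and for each of them put $w_\nu=\exp_{y_n}^{-1}z_\nu/D_\nu$. For two such indices $\mu<\nu$, (13) and Proposition 1.1(iii) give
$$D_\mu^2-4\delta D_\mu D_\nu\leqslant d^2(z_\mu,z_\nu)\leqslant D_\mu^2-2D_\mu D_\nu\langle w_\mu,w_\nu\rangle+3D_\nu^2.$$
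Therefore $\langle w_\mu,w_\nu\rangle\leqslant2\delta+\frac92\delta=\frac1{2m}$.

The Gram matrix $(g_{\mu\nu})$ of these unit vectors is positive semidefinite, with trace $Q$ and rank at most $m$. So $\sum g_{\mu\nu}\geqslant0$ and $\sum g_{\mu\nu}^2\geqslant Q^2/m$. Consequently
$$\frac{Q^2}{2m}\leqslant\sum_{\mu,\nu}(g_{\mu\nu}+1)\Bigl(g_{\mu\nu}-\frac1{2m}\Bigr)\leqslant2Q,$$
where the last inequality holds because the off-diagonal terms are nonpositive. Thus $Q\leqslant4m$, which proves (12).

*Step 3. Summation.* By construction, every fast index belongs to one of the intervals
$$\{i:\ b_\nu\leqslant i\leqslant n_0,\ s_i\leqslant KG_{b_\nu}\},\qquad1\leqslant\nu\leqslant P.$$
By (9), the sum of $\varepsilon_is_i$ over such an interval is at most $KG_{b_\nu}E_{b_\nu}\leqslant124BKU$.

The rest of $\{1,\dots,n_0\}$ consists of at most $P+1$ intervals without fast indices. If one of them ends at $k$, then for $i$ in that interval the monotonicity of $(s_i)$ gives
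$$s_i\leqslant K\min\{L,q_i,\dots,q_k\}.$$
By (2), the interval contributes at most $KU$. Together with (6) and (10), this yields
$$f(y_n)-f_*\leqslant\bigl(124BKP+K(P+1)+2B\bigr)U.$$
The theorem follows from (12) and $K=26B^2m$. ∎

## 3. APPLICATION TO THE RATE OF CONVERGENCE

We now consider infinite sequences with $\sigma_n\to\infty$. We assume that the tolerances are summable, since otherwise admissible sequences may diverge even for $f=0$. Let $a_n$ be the first index with $\sigma_{a_n}>\sigma_n/2$, and put
$$\mathcal V_n^L=V^L[a_n,n].$$
Then $a_n\to\infty$ and $\lambda_{a_n}+\dots+\lambda_n\geqslant\sigma_n/2$. The case $\omega_n=\sigma_n$ of the next theorem gives the exact replacement for $e_n\equiv0$ in [1, Theorem 3.2].

**Theorem 3.1.** *Suppose that $\sigma_n\to\infty$, $\sup_n\lambda_n/\lambda_{n+1}<\infty$ and $\sum\varepsilon_n<\infty$. Let $0<\omega_n\leqslant\sigma_n$. On any finite dimensional Hadamard manifold $M$, the following are equivalent.*

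(i) *$f(y_n)-f_*=o(1/\omega_n)$ for every convex $f:M\to\mathbb R$ with a minimizer and every admissible sequence.*

(ii) *$\omega_n\mathcal V_n^1\to0$.*

*If $\varepsilon_n=O(\lambda_n)$, then these statements are also equivalent to (i) for all proper, lower semicontinuous convex functions with a minimizer.*

*Proof.* Assume (ii). By [1, Theorem 3.2], $y_n$ converges to a minimizer $p$. A real-valued convex function is locally Lipschitz, so $\|u_n\|\leqslant L$ for some finite $L\geqslant1$.

Apply Theorem 2.6 to $y_{a_n-1},\dots,y_n$. The radius $\rho_n=d(y_{a_n-1},p)+\varepsilon_{a_n}+\dots+\varepsilon_n$ tends to zero, so a single curvature bound serves for all large $n$. By Lemma 2.1(ii) and (iii),
$$f(y_n)-f_*\leqslant C'\bigl(L\mathcal V_n^1+2\rho_n^2/\sigma_n\bigr),$$
with $C'$ independent of $n$. This proves (i).

If $\varepsilon_n\leqslant c\lambda_n$ with $c\geqslant1$, then all $q_j\leqslant c$, so $\mathcal V_n^\infty=\mathcal V_n^c\leqslant c\mathcal V_n^1$. Theorem 2.6 with $L=\infty$ then covers extended-valued $f$.

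Conversely, suppose that $\omega_n\mathcal V_n^1\geqslant\theta>0$ for infinitely many $n$. It suffices to find one profile $\varphi$ for which the solution of (3) with $t_0=0$ satisfies $\limsup\omega_n\varphi(t_n)>0$.

*Case 1: $\limsup\omega_n\mathcal V_n^\eta<\theta/2$ for some $0<\eta<1$.* Then $\mathcal V_n^1-\mathcal V_n^\eta\geqslant\theta/(2\omega_n)$ for infinitely many $n$. For such $n$, let $j$ be the first index in $[a_n,n]$ with $q_j>\eta$; it exists because $\mathcal V_n^1\ne\mathcal V_n^\eta$. The terms $i<j$ of (2) are the same for $L=1$ and $L=\eta$. Hence $\mathcal V_n^1\leqslant\mathcal V_n^\eta+E_j$, and so $E_j\geqslant\theta/(2\omega_n)$. For $\varphi(t)=\eta t_+/2$, recursion (3) gives
$$t_n\geqslant E_j-\eta T_j/2\geqslant E_j/2.$$
Thus $\omega_n\varphi(t_n)\geqslant\eta\theta/8$ for infinitely many $n$.

*Case 2: $\limsup\omega_n\mathcal V_n^\eta\geqslant\theta/2$ for every $0<\eta<1$.* We choose numbers $\eta_\nu$, indices $n_\nu$ and profiles $\varphi_\nu$ inductively. Let $r_\nu>0$ be such that $\varphi_1,\dots,\varphi_{\nu-1}$ vanish on $[0,r_\nu]$. Take $0<\eta_\nu\leqslant2^{-\nu}$ with
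$$\eta_\nu\sigma_{n_\mu}\omega_{n_\mu}\leqslant2^{-\nu}\qquad\text{for all }\mu<\nu.$$
Then take $n=n_\nu$, larger than the earlier indices, with $\omega_n\mathcal V_n^{\eta_\nu}\geqslant\theta/3$ and $\varepsilon_{a_n}+\dots+\varepsilon_n<r_\nu$. Let $\varphi_\nu$ be given by Lemma 2.2 for $[a_n,n]$ and $L=\eta_\nu$. The sum $\varphi=\sum\varphi_\nu$ is a $1$-Lipschitz profile.

Fix $\nu$ and $n=n_\nu$. Let $(t_i)$ and $(t_i')$ solve (3) from $t_0=t_0'=0$, for $\varphi$ and for $\Phi=\varphi_1+\dots+\varphi_\nu$ respectively. The sequence in Lemma 2.2 for $\varphi_\nu$ stays in $[0,r_\nu[$, so it also solves (3) for $\Phi$. Since $t'_{a_n-1}\geqslant0$ and the recursion preserves order,
$$\omega_n\varphi_\nu(t_n')\geqslant\theta/300.$$
The function $\varphi-\Phi$ is convex with Lipschitz constant at most $\sum_{\mu>\nu}\eta_\mu$. Since each step is nonexpansive,
$$|t_n-t_n'|\leqslant\sigma_n\sum_{\mu>\nu}\eta_\mu\leqslant2^{-\nu}/\omega_n.$$
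Hence $\omega_n\varphi(t_n)\geqslant\theta/300-2^{-\nu}$, and (i) fails. ∎

**Remark 3.2.** Let $\lambda_n=1$ and $\omega_n=n$. Summable tolerances with $\varepsilon_n=O(1/n)$ satisfy (ii), because
$$\mathcal V_n^1\leqslant\Bigl(\sum_{i>n/2}\varepsilon_i\Bigr)\sup_{i>n/2}\varepsilon_i.$$
Summability alone does not suffice, since $\mathcal V_n^1\geqslant\varepsilon_n^2$ when $\varepsilon_n\leqslant1$. For example, take $\varepsilon_n=n^{-1/2}$ at powers of two and $\varepsilon_n=0$ elsewhere.

## 4. EXAMPLES

The examples with unit steps share one pattern of tolerances. Fix an integer $N\geqslant4$, a number $\xi>0$ and an integer $n^*>2N^{2N}$. Let $\lambda_i=1$, and put
$$\varepsilon_i=\xi N^{-r}\quad\text{for}\quad n^*-2N^{2r}<i\leqslant n^*-N^{2r},\qquad r=1,\dots,N,\tag{14}$$
with $\varepsilon_i=0$ elsewhere. We call these intervals *bursts*. They occur in the order $r=N,\dots,1$, and burst $r$ has total tolerance $\xi N^r$. Put $c_r=\xi N^{-r}/4$.

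**Lemma 4.1.** *For the tolerances (14), $V^\infty[a,n]\leqslant5\xi^2$ on every interval $[a,n]$. However, the function $f(x)=\sum_{r=1}^Nc_r|x_r|$ on $\mathbb R^N$ has an admissible sequence with $y_0=0$ and $f(y_{n^*})=N\xi^2/8$.*

*Proof.* Fix $[a,n]$, and let $j_r$ be the index immediately after burst $r$. If $j_r\leqslant n$ and $E_{j_r}>0$, then $n$ has reached burst $r-1$. In that case $T_{j_r}\geqslant N^{2r}/2$ and $E_{j_r}\leqslant2\xi N^{r-1}$. Hence $q_{j_r}\leqslant4\xi N^{-r-1}$ whenever $j_r\leqslant n$. By averaging, $q_i\leqslant\xi N^{-r}$ for every $i\leqslant n$ in burst $r$.

In (2), a burst containing $k$ therefore contributes at most $\xi^2$. Each burst ending before $k$ contributes at most $\xi N^rq_{j_r}\leqslant4\xi^2/N$. The total is at most $5\xi^2$.

For the second assertion, let $-e_i$ be $\varepsilon_i$ times the $r$th basis vector during burst $r$. The $r$th coordinate is zero until that burst. It then increases by $3c_r$ per step for $N^{2r}$ steps, and decreases by $c_r$ per step for the remaining $N^{2r}$ steps. Its contribution to $f(y_{n^*})$ is $2c_r^2N^{2r}=\xi^2/8$. ∎

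**Theorem 4.2.** *For $\lambda_n=1$, there is a summable sequence of tolerances with both of the following properties.*

(i) *On every finite dimensional Hadamard manifold, $f(y_n)-f_*=o(1/n)$ for every proper, lower semicontinuous convex $f$ with a minimizer and every admissible sequence.*

(ii) *On $\ell^2$, there are a Lipschitz convex $f$ with a minimizer and an admissible sequence such that $\limsup n(f(y_n)-f_*)\geqslant1/8$.*

*Proof.* For each $N\geqslant4$, use (14) with $n^*=n_N=N^{3N}$ and $\xi=\xi_N=(Nn_N)^{-1/2}$, and superpose these patterns. Pattern $N$ lies in $]n_N/2,n_N]$. Its total tolerance is at most $2\xi_NN^N=2N^{-(N+1)/2}$, so the tolerances are summable.

The interval $]n/2,n]$ can meet pattern $N$ only if $n_N/2<n<2n_N$. Since $n_{N+1}\geqslant4n_N$, it meets at most one pattern. If it meets pattern $N$, Lemma 4.1 gives $n\mathcal V_n^1\leqslant10n_N\xi_N^2=10/N$. If it meets none, then $\mathcal V_n^1=0$. As $\varepsilon_n=O(\lambda_n)$, Theorem 3.1 proves (i).

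For (ii), write $\ell^2=\bigoplus_{N\geqslant4}\mathbb R^N$, and let $f$ be the sum of the functions of Lemma 4.1. The $N$th summand is $\xi_N$-Lipschitz, so $f$ is Lipschitz and $f_*=f(0)=0$. Start at $0$ and apply the errors of pattern $N$ in $\mathbb R^N$. The coordinates evolve independently, so $f(y_{n_N})\geqslant N\xi_N^2/8=1/(8n_N)$. ∎

In particular, no estimate valid in all Hilbert spaces can yield Theorem 3.1. We finish by examining the constant in Theorem 2.6.

**Theorem 4.3.** *Consider the ratio $(f(y_n)-f_*)/V^\infty[1,n]$ over all $n$, all nonzero tolerance sequences, all Lipschitz convex $f$ and all admissible sequences starting at a minimizer.*

(i) *On $\mathbb R^m$ with $m\geqslant4$ and unit steps, it can be at least $m/40$.*

(ii) *On the hyperbolic planes of curvature $-\kappa^2$, $\kappa>0$, with unit steps, it is unbounded.*

(iii) *On $\mathbb R$ with arbitrary steps, it is unbounded.*

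*Proof.* Part (i) is Lemma 4.1 with $N=m$.

For (ii), fix the data (14) and let $\kappa\to\infty$. Let *phase $r$* consist of burst $r$ and the following steps, up to the next burst or, for $r=1$, up to $n^*$. We first construct target points $\hat y_i$, equal to a point $p_N$ before phase $N$. In phase $r$ they move along a unit speed ray $\Gamma_r$ from $p_r$, forward by $3c_r$ per step during the burst and backward by $c_r$ per step afterwards. They stay away from $p_r$ and finish at a point $p_{r-1}$ with $d(p_r,p_{r-1})\geqslant2c_rN^{2r}$. The next ray $\Gamma_{r-1}$ is perpendicular to $\Gamma_r$.

Let $C_r$ be the convex hull of the targets preceding phase $r$. With $c_{N+1}=0$, put
$$f=\sum_{r=1}^N(c_r-c_{r+1})\operatorname{dist}(\cdot,C_r).$$
This function is convex and $c_1$-Lipschitz, and $f_*=f(p_N)=0$.

Consider a broken geodesic $x_0,\dots,x_k$ with right angles and fixed positive side lengths. We claim that the angle $\vartheta_k$ at $x_k$ between $x_0$ and $x_{k-1}$ tends to zero as $\kappa\to\infty$. We have $\vartheta_1=0$. By induction, the angle $A$ at $x_{k-1}$ of the triangle $x_0x_{k-1}x_k$ tends to $\pi/2$. The hyperbolic law of cosines for angles gives
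$$\sin A\,\sin\vartheta_k\,\cosh\bigl(\kappa\,d(x_{k-1},x_k)\bigr)\leqslant2,$$
and $\vartheta_k\leqslant\pi-A$. The claim follows.

Fix $t>0$ such that $x=\Gamma_r(t)$ lies between $p_r$ and a target of phase $r$. Every target preceding phase $r$ is joined to $x$ by such a broken geodesic, with last side $[p_r,x]$. So $C_r,\dots,C_N$ avoid $x$ and lie in a sector with vertex $x$, axis $-\dot\Gamma_r(t)$ and opening $o(1)$. On the other hand, $x\in C_v$ for $v<r$. Thus $f$ has a subgradient $c_r\dot\Gamma_r(t)+o(1)$ at $x$. Integrating along the segments $[p_r,p_{r-1}]$ and using bounded convergence, we get
$$f(\hat y_{n^*})\geqslant N\xi^2/8-o(1).$$

It remains to approximate the targets by an admissible sequence. For $i$ in phase $r$, let $z_i$ be the point at distance $\varepsilon_i$ beyond $\hat y_{i-1}$ on $\Gamma_r$. Then $\exp_{\hat y_i}^{-1}z_i=c_r\dot\Gamma_r$, so $d(\hat y_i,J_1z_i)=o(1)$ by Proposition 1.2.

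Put $y_i=p_N$ before phase $N$. Afterwards put $y_i=J_1z_i'$, where $z_i'$ is the point nearest to $z_i$ within distance $\varepsilon_i$ of $y_{i-1}$. This sequence is admissible by Proposition 1.1(i). Moreover,
$$d(y_i,\hat y_i)\leqslant d(z_i',z_i)+o(1)\leqslant d(y_{i-1},\hat y_{i-1})+o(1).$$
Since $n^*$ is fixed, the ratio at $n^*$ is at least $N/40-o(1)$. As $N$ is arbitrary, (ii) follows.

For (iii), take $N\geqslant4$, $n=2N$, $\tau>0$ and
$$(\lambda_{2r-1},\varepsilon_{2r-1})=(\tau,N^{-r}),\qquad(\lambda_{2r},\varepsilon_{2r})=(N^{-2r},0),\qquad1\leqslant r\leqslant N.$$
Then $q_{2r-1}\leqslant2N^r$ and $q_{2r}\leqslant2N^{r-1}$, so $V^\infty[1,n]\leqslant2+N\cdot(2/N)=4$.

Let $\varphi$ have slopes $N^r/2$ on consecutive intervals of lengths $N^{-r}/2$ starting at $0$, with the last slope continued to infinity. For $\tau=0$ and $t_0=0$, recursion (3) places $t_{2r}$ at the right end of the $r$th interval. Hence $\varphi(t_n)\to N/4$ as $\tau\to0$, and the ratio is unbounded. ∎

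Thus, for unit steps on $\mathbb R^m$, the best constant in Theorem 2.6 has order between $m$ and $m^2$. We have not determined its exact order.
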